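# Bayesian Reinforcement Learning with Polynomially Many Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Bayesian reinforcement learning fixes a finite set of hypotheses about the world and solves the POMDP in which one of them is true. A set that predicts the world well must in general be exponentially large. This paper shows that acting well for $T$ steps takes only polynomially many hypotheses, provided that they are designed for $T$ and need not resemble the world. First, we give one set of at most $3S^2A$ hypotheses whose Bayes-optimal policy has regret $\tilde O(H\sqrt{SAT}+H^2S^2A)$, where $H$ is the effective horizon. The bound holds in every MDP with $S$ states, $A$ actions, no self-loops and one designated redundant action. Any MDP has this form once the parity of time is recorded and one action is duplicated. Second, for every prior given by a sampling circuit, we construct polynomially many hypotheses whose optimal policy is exactly Bayes-optimal for that prior over $T$ steps. This construction adds auxiliary states that are never visited, covers partially observable worlds, and does not make planning faster.

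## 1. Introduction

Bayesian reinforcement learning (BRL) turns exploration into planning by treating the unknown model as the hidden state of a POMDP (Duff, 2002). Since that state is continuous, Wang, Won, Hsu and Lee (2012) proposed Monte Carlo BRL (MC-BRL). It draws $K$ hypotheses in advance and solves the discrete POMDP whose hidden state is the index of the true one.

The weak point is the choice of hypotheses. In the experiments of Wang et al., the method does well with two or four unknown parameters and poorly with forty. They trace the failure to samples that miss the neighborhood of the true model, and they leave the design of better sampling distributions open. If the hypotheses had to cover the parameter space, no design could avoid a number exponential in its dimension.

We show that covering is unnecessary. A belief over $K$ hypotheses is a list of $K$ statistics of the data. When the hypotheses are very close to one another, the belief does not collapse, and all these statistics stay available to the planner. They can be chosen so that Bayes' rule and planning together carry out learning, although every hypothesis is far from the truth. Neither the belief update nor the planner changes.

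Our first result needs about one hypothesis per model parameter. After a relabeling that adds a parity bit and a duplicate action, a single set learns every tabular MDP at the rate $\sqrt{SAT}$, and its POMDP is easy to solve to the required accuracy. With at least three actions, a larger polynomial set does without the duplicate, at a slower rate and under exact planning. Our second result concerns Bayes-optimality for a given prior. If auxiliary states are allowed, polynomially many hypotheses achieve it with no error over $T$ steps, for any prior that is easy to sample from. We also show that prediction, and rules that commit to one hypothesis per episode, need exponentially many.

## 2. Background

### 2.1. MDPs and Hypothesis Sets

A model $\theta$ on $S\ge2$ states and $A\ge2$ actions gives the probability $\theta(s',r\mid s,a)$ of the next state $s'$ and reward $r\in\{0,1\}$. A reward in $[0,1]$ can be replaced by a coin flip with that mean. Fix a rational discount $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. Values are normalized as $(1-\gamma)E\sum_t\gamma^tr_t$, so the optimal values $V^\star$ and $Q^\star$ lie in $[0,1]$. The agent follows a single trajectory. Its regret, as in Liu & Su (2020), is

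$$\mathrm{Reg}_T=\sum_{t<T}E\,[V^\star(s_t)-r_t].$$

We write $N(e)$ for the number of times that the transition $e=(s,a,s',r)$ has occurred. Omitted arguments are summed over, as in $N(s,a)$.

A model is *loop-free* if it never moves from a state to itself. An action $a_0$ is *spare* if every state has an optimal action other than $a_0$. Any task can be presented with both properties: append the parity of $t$ to the state, and let $a_0$ be a second name for an existing action. This gives $2S$ states and $A+1$ actions and changes no optimal value.

Hypotheses $\theta^1,\dots,\theta^K$ define the discrete POMDP $\hat{\mathcal P}$ of MC-BRL. An index $j$ is drawn uniformly and stays hidden, and the observed states and rewards follow $\theta^j$. Let $\hat Q(h,a)$ be its optimal action value after history $h$. An agent is *$\delta$-optimal* if every action it takes satisfies $\hat Q(h,a)\ge\max_{a'}\hat Q(h,a')-\delta$. In our constructions, every history that can occur has positive probability in $\hat{\mathcal P}$. An optimal policy of $\hat{\mathcal P}$ is therefore a $0$-optimal agent.

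### 2.2. Related Works

Wang et al. (2012) bound the error of MC-BRL by the size of the computed policy graph, which may be exponential. Later bounds for tasks drawn from the prior grow exponentially with the horizon or the dimension, or depend on the size of the prior's support (Tamar et al., 2022; Rimon et al., 2022). Other guarantees assume that the finite set contains the truth (Mutti & Tamar, 2024), or that the assumed prior is close to the true one (Simchowitz et al., 2021). The theory of misspecified Bayesian learning describes limiting beliefs and behavior for a given set (Berk, 1966; Esponda & Pouzo, 2021). We instead ask how small a set can be and still work in every environment.

Small model sets are known to suffice under other update rules. Han & Narendra (2012) control a linear plant with linearly many models whose convex hull contains it, using a separate adaptive law for the weights. Ensemble sampling refits its models as data arrive (Lu & Van Roy, 2017). Leike & Hutter (2015) design priors that force a Bayesian agent to follow a prescribed policy, which is the closest idea to ours. Their hypotheses are arbitrary programs and can contain that policy, whereas ours are tabular MDPs.

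Our learning rule combines the cumulative scores and aspiration levels of Gilboa & Schmeidler (1996) with real-time dynamic programming (Barto et al., 1995; Efroni et al., 2019). Its analysis uses the $1+1/H$ device of Azar et al. (2017). Our second construction uses Shamir's (1992) interactive proofs and the hidden clause of Papadimitriou & Tsitsiklis (1987). The complexity of planning with finitely many hypotheses has been studied before (Chadès et al., 2012; Brice et al., 2026). A hardness reduction builds a POMDP for one question. Here one POMDP must give the right action after each of exponentially many histories.

## 3. Designed Hypotheses

### 3.1. Beliefs as Scores

For each $j\le K$, choose coefficients $|c_j(s,a)|\le C$, and choose factors $0<x_j(e)\le X$ for the transitions with $s'\ne s$. Write $x_j^N=\prod_ex_j(e)^{N(e)}$ and define

$$\Phi_{s,a}(N)=\sum_{j=1}^Kc_j(s,a)\,x_j^N. \tag{1}$$

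Suppose that $\sum_jx_j^N\le Z$ whenever $N$ has total at most $T$, and that $C,X,Z\ge1$. Let $\eta=1/(64HCZ)$.

Hypothesis $j$ gives each transition $e$ with $s'\neq s$ the probability $\eta x_j(e)/(2SX)$. It puts the remaining mass on the two self-loops, divided so that the mean reward of $(s,a)$ is $\frac12+\eta c_j(s,a)/C$. Thus every hypothesis says that the state rarely changes and that rewards are nearly fair coins. Differences in immediate reward are of order $\eta$, while the value of information is of order $\eta^2$.

**Lemma 1.** *Let $\delta=8\eta^2$, and let the initial belief be proportional to weights with $|w_j-1|\le1/(8CZ)$. After any history of at most $T$ steps without self-loops, with counts $N$ and current state $s$, every $\delta$-optimal action $a$ satisfies*

$$\Phi_{s,a}(N)\ge\max_{a'}\Phi_{s,a'}(N)-\tfrac34 .$$

*An action with the largest posterior mean reward is $\delta$-optimal.*

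### 3.2. Algorithm

We now need a learning rule whose scores have the form (1) with few terms. Planning in the empirical model offers no evident one, since it composes many layers of products and maxima. We instead store a value function in the agent's own action counts. Set

$$L=\lceil\ln(3S^2AT^2)\rceil,\qquad \sigma=\frac{L}{\lceil\sqrt{T/(SA)}\,\rceil},\qquad B=2+\frac{L}{4\sigma}.$$

The *aspiration* of state $s$ is $v(s)=1-\sigma N(s,a_0)$. The spare action has score $F_{s,a_0}=0$, and every other action has score

$$F_{s,a}(N)=B+\sum_{s',r}N(s,a,s',r)\big[(1-\gamma)r+\gamma v(s')-v(s)+2\sigma\big]. \tag{2}$$

An agent that maximizes $F$ plays an action whose record meets the aspiration. If there is none, it plays $a_0$, which lowers the aspiration by $\sigma$. Value iteration is thereby spread over time, and (2) is only quadratic in the counts.

The hypotheses are built offline in three steps.

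1. Expand (2) as
$$B+(1-\gamma)N(s,a,\cdot,1)+(\gamma-1+2\sigma)N(s,a)+\sigma N(s,a)N(s,a_0)-\gamma\sigma\sum_{s'\ne s}N(s,a,s')N(s',a_0).$$
2. Replace each count $n$ in this expression by $((1+\rho)^n-1)/\rho$, where $\rho=1/(72SLT^3)$. Multiply out to obtain the form (1).
3. Form the hypotheses of Section 3.1.

Online, the agent acts as in MC-BRL.

### 3.3. Generalization to Arbitrary Priors and Partial Observability

The set above ignores the prior. To reproduce the Bayes-optimal policy of a given prior, we let the planner do the computation. The hypotheses claim that action $a$ in state $s$ leads into auxiliary states. There the agent must announce its counts and then prove that $a$ is the prescribed action for them. Some hypotheses penalize a false announcement, and others penalize a failed proof. Only the prescribed action avoids both penalties. The real trajectory never enters these states, since the true model has no transitions to them.

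In a partially observable task, we use the time and the last observation as the state. The counts then determine the whole history, and the same construction applies.

## 4. Theoretical Analysis

All proofs for this section, and that of Lemma 1, are in the supplementary material.

**Theorem 1.** *Section 3.2 produces, in polynomial time, $K\le3S^2A$ hypotheses and a tolerance $\delta\ge1/\mathrm{poly}(S,A,H,T)$. In every loop-free MDP in which $a_0$ is spare, and from every initial state, every $\delta$-optimal agent has*

$$\mathrm{Reg}_T=O\big(HL\sqrt{SAT}+H^2S^2AL^2\big).$$

*The same bound holds if $\hat{\mathcal P}$ is formed from $\mathrm{poly}(S,A,T)$ independent uniform draws from these hypotheses.*

A model has $SA(2S-1)$ free parameters, so $K$ is linear in the dimension. The leading term matches the known lower bound in $S$, $A$ and $T$ up to the logarithm (Liu & Su, 2020), though not in $H$. By Lemma 1, a $\delta$-optimal agent needs only $O(KA)$ arithmetic operations per step. The last claim says that MC-BRL itself achieves the bound once its sampling distribution is replaced.

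The guarantee holds for each model, and hence under every prior on such models at once. It requires $\delta$-optimality at every belief that the agent reaches. A solver that is only approximately optimal at the initial belief is not covered.

The spare action can be removed if the POMDP is solved exactly.

**Theorem 2.** *Let $A\ge3$. One can construct in polynomial time $O(S^2AT^7)$ hypotheses on the given states and actions such that, in every loop-free MDP, every optimal policy of $\hat{\mathcal P}$ has $\mathrm{Reg}_T=O(H^2S^2AL^2\,T^{2/3})$.*

Episodic tasks with at least two stages are loop-free when the stage is part of the state. For these tasks, Theorem 2 needs no relabeling at all.

We now turn to exact behavior. A *polynomial-space rule* is a fixed machine that maps a description $w$, a state $s$ and counts $N$ of total less than $T$ to an action $\pi_w(s,N)$. It uses space polynomial in $n=|w|+S+A+T$.

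**Theorem 3.** *For any polynomial-space rule, one can construct in time $\mathrm{poly}(n)$ a set of hypotheses on the given actions, the $S$ real states and $\mathrm{poly}(n)$ auxiliary states, with the following properties.*

1. *For every planning discount $\hat\gamma\in(0,1)$, after every history of fewer than $T$ steps on the real states, the unique optimal action of $\hat{\mathcal P}$ is $\pi_w(s,N)$.*
2. *For a suitable $\hat\gamma=1-1/\mathrm{poly}(n)$ and $\delta=1/\mathrm{poly}(n)$, this is also the only $\delta$-optimal action.*

*Both properties hold with probability at least $1-\tau$ if $\hat{\mathcal P}$ is formed from $\mathrm{poly}(n)\ln(2/\tau)$ independent uniform draws from the set.*

**Corollary 4.** *Let the prior be the output distribution of a Boolean circuit on fair bits. The circuit outputs, in binary fixed point, the tables of an MDP or of a POMDP with observed rewards. Then there are hypotheses as in Theorem 3, constructible in time polynomial in $T$, the circuit size and the length of $\gamma$, whose optimal policy is exactly Bayes-optimal for the $T$-step discounted return. If $T\ge H\ln(1/\varepsilon)$, it is $\varepsilon$-Bayes-optimal for the infinite horizon.*

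The assumption on the prior formalizes that of Wang et al., namely that sampling is easy. Unlike their bound, the number of hypotheses does not depend on the size of a policy graph. The result concerns the size of $\hat{\mathcal P}$ only: solving it is at least as hard as computing the rule.

Theorem 3 cannot be extended to a larger class of rules. The belief in $\hat{\mathcal P}$ depends on the history only through $N$, and a search of polynomial depth finds a $\delta$-optimal action in polynomial space. Any rule forced in the sense of property 2 is therefore a polynomial-space rule.

## 5. Example

A small domain shows that the two usual ways of using hypotheses cannot give such bounds. In the Ring problem, the agent moves deterministically around a cycle of $S$ states. There are two actions, and action $a$ in state $s$ pays 1 exactly when $a=y_s$. The prior on $y\in\{0,1\}^S$ is uniform.

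**Proposition 5.** *(a) Suppose that a mixture of $K$ MDPs predicts the first two laps under a constant action to within total variation $1/2$. Then $K\ge2^{S-2}$.*

*(b) Suppose that an agent attaches a fixed deterministic stationary policy to each of $K<e^{S/8}$ hypotheses and follows one of these throughout each lap. Then some $y$ gives $\mathrm{Reg}_T\ge T/4$ for every multiple $T$ of $S$.*

*Proof.* (a) Let $w_j$ be the mixture weights. Let $p_j(y)$ be the probability, under hypothesis $j$, of the lap that $y$ produces. By the Markov property, seeing this lap twice has probability $p_j(y)^2$. Hence

$$\tfrac12\le\sum_y\min\Big\{2^{-S},\sum_jw_jp_j(y)^2\Big\}\le2^{-S/2}\sum_y\sum_j\sqrt{w_j}\,p_j(y)\le\sqrt{K2^{-S}}.$$

(b) By Hoeffding's inequality, a fixed policy agrees with a random $y$ in more than $3S/4$ states with probability at most $e^{-S/8}$. So some $y$ agrees with each of the $K$ policies in at most $3S/4$ states, while $V^\star=1$. ∎

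Part (b) covers posterior sampling and maximum likelihood selection once per lap. Duplicating an action affects neither bound, yet Theorem 1 then learns every ring with at most $9S^2$ hypotheses.

## 6. Conclusion

A Bayesian agent with a fixed finite hypothesis set needs exponentially many hypotheses to predict, but only polynomially many to act well for a given number of steps. After a simple relabeling, a number linear in the dimension gives $\sqrt{SAT}$ regret in every MDP. With auxiliary states, a polynomial number gives exact finite-horizon Bayes-optimality for every samplable prior.

The designed hypotheses serve as the memory of a learning rule, and their posterior should not be read as knowledge about the world. We do not know whether Corollary 4 holds without auxiliary states, or whether Theorem 2 extends to two actions or to models with self-loops.

## Supplementary Material

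### A. Proof of Lemma 1

For each reward value, the transitions that leave $s$ have total mass at most $\eta/2$, while that reward value has probability at least $\frac12-\eta$. So the hypotheses are well defined. Let $\mu$ be the law that stays at $s$ and pays a fair coin. Each $\theta^j(\cdot\mid s,a)$ is within total variation $2\eta$ of $\mu$.

The value $\hat Q(h,a)$ is $1-\gamma$ times the posterior mean reward, plus $\gamma$ times the best expected continuation value. A continuation assigns a policy to each outcome $(s',r)$. Under every hypothesis, every policy has value in $[\frac12-\eta,\frac12+\eta]$. Replacing the law of the first outcome by $\mu$ therefore changes the expected value of any continuation by at most $4\eta^2$. After this replacement, the best continuation value does not depend on $a$.

The posterior is proportional to $w_jx_j^N$. Hence, for some $W(h)$,

$$\left|\hat Q(h,a)-W(h)-\frac{\eta}{HC}\cdot\frac{\sum_jw_jc_j(s,a)x_j^N}{\sum_jw_jx_j^N}\right|\le4\eta^2 .$$

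An action that maximizes the fraction is thus $8\eta^2$-optimal.

The denominator is at most $2Z$. If the numerator for $a$ is more than $\frac12$ below its maximum, then $a$ loses more than $\eta/(4HCZ)-8\eta^2=\delta$. Finally, the numerator is within $\frac18$ of $\Phi_{s,a}(N)$. ∎

### B. Proof of Theorem 1

**The hypotheses.** For $0\le n\le T$ we have

$$n\le\frac{(1+\rho)^n-1}{\rho}\le n(1+\rho T).$$

Step 2 therefore changes each count, or product of two counts, by at most $3\rho T^3$. The coefficients of these terms have absolute sum at most $2+2\sigma+S\sigma\le3SL$. Hence $|\Phi-F|\le\frac18$.

The two counts in any product involve disjoint sets of transitions. So each $x_j$ equals $1+\rho$ on one set of transitions and $1$ elsewhere. The sets are the empty set, one set for each count $N(s,a_0)$, and $2S+1$ sets for each pair $(s,a)$ with $a\ne a_0$. Thus

$$K\le1+S+S(A-1)(2S+1)\le3S^2A.$$

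We may take $X=2$, $Z=2K$ and $C=B+3SL/\rho^2$, so $\delta$ is inverse polynomial. By Lemma 1, every chosen action satisfies

$$F_{s,a}(N)\ge\max_{a'}F_{s,a'}(N)-1. \tag{3}$$

For the sampled version, let $w_j$ be $K$ times the frequency of hypothesis $j$. By Hoeffding's inequality, $\lceil(8CZK)^2\ln(2KT)\rceil$ draws meet the condition of Lemma 1 except with probability $1/T$. This adds at most 1 to the regret. It remains to analyze an agent that obeys (3).

**Concentration.** Generate an independent sequence of outcomes $(s_i',r_i)$ for each pair $(s,a)$ in advance. Let $\mathcal G$ be the event that, for all $s,a,s'$ and $1\le n\le T$,

$$\Big|\sum_{i\le n}\big[(1-\gamma)r_i+\gamma V^\star(s_i')\big]-nQ^\star(s,a)\Big|\le\sqrt{nL}, \tag{4}$$

$$\#\{i\le n:s_i'=s'\}\le(1+1/H)\,n\,\theta(s'\mid s,a)+HL. \tag{5}$$

Each instance of (4) fails with probability at most $2e^{-2L}$. For a binomial variable $Y$ and $\lambda=1/H\le1$, we have $Ee^{\lambda Y}\le e^{(\lambda+\lambda^2)EY}$. By Markov's inequality, each instance of (5) fails with probability at most $e^{-L}$. Thus $\Pr(\mathcal G)\ge1-1/T$.

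**Optimism.** We claim that on $\mathcal G$ the inequality $v\ge V^\star$ always holds. It holds initially. Suppose that it holds now and that $v(s)<V^\star(s)+\sigma$. Let $a^\star\ne a_0$ be optimal at $s$, and let $n=N(s,a^\star)$. By (2) and (4),

$$F_{s,a^\star}\ge B+\sigma n-\sqrt{nL}\ge B-\frac{L}{4\sigma}=2. \tag{6}$$

By (3), the agent does not choose $a_0$. So $v(s)$ is lowered only when $v(s)\ge V^\star(s)+\sigma$, which proves the claim. In particular, $a_0$ is played at most $S/\sigma$ times.

**One step.** Let $u_t$ be $v-V^\star$ at time $t$, clipped to $[0,1]$. The clipping has no effect on $\mathcal G$. Define

$$\Delta_t=V^\star(s_t)-Q^\star(s_t,a_t),\qquad \bar u_t=\sum_{s'}\theta(s'\mid s_t,a_t)\,u_t(s').$$

Suppose that $a_t\ne a_0$ and $n=N(s_t,a_t)\ge1$. By (3), $F_{s_t,a_t}\ge-1$. Substitute $v=V^\star+u_t$ into (2), apply (4) and (5), and use $\gamma(1+1/H)\le1$. On $\mathcal G$ this gives

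$$\Delta_t\le\bar u_t-u_t(s_t)+\epsilon_t,\qquad \epsilon_t=2\sigma+\sqrt{\frac Ln}+\frac{B+1+SHL}{n}. \tag{7}$$

At all other steps the inequality holds on $\mathcal G$ with $\epsilon_t=1$, because $\Delta_t+u_t(s_t)=v(s_t)-Q^\star(s_t,a_t)\le1$.

**Summation.** On $\mathcal G$,

$$\sum_{t<T}\epsilon_t\le\frac S\sigma+SA+2\sigma T+2\sqrt{SATL}+SA(B+1+SHL)(1+\ln T).$$

This is $O(L\sqrt{SAT}+HS^2AL^2)$.

Step $t$ can change the aspiration only at $s_t$, and $s_{t+1}\ne s_t$. Hence $E\bar u_t=Eu_{t+1}(s_{t+1})$, and the terms in $u$ telescope. Outside $\mathcal G$, we have $\Delta_t-\bar u_t+u_t(s_t)\le2$. Therefore

$$\sum_{t<T}E\Delta_t\le E\Big[\mathbf 1_{\mathcal G}\sum_{t<T}\epsilon_t\Big]+3.$$

Finally, $E\Delta_t=E[V^\star(s_t)-(1-\gamma)r_t-\gamma V^\star(s_{t+1})]$. Summing over $t$ gives $\mathrm{Reg}_T\le H\big(1+\sum_{t<T}E\Delta_t\big)$. ∎

### C. Proof of Theorem 2

We store each aspiration in the residues of ordinary action counts. Let $\sigma=1/\lceil T^{1/3}\rceil$, $m=1/\sigma+2$ and $B=2+L/(4\sigma)$. Partition the actions into three nonempty classes.

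The *position* of a state is the triple of its class counts modulo $m$. When two entries agree, call their common value $R(s)\in\{0,\dots,m-1\}$. Otherwise let $R(s)=0$. Put $v(s)=1-\sigma R(s)$, and define $F_{s,a}$ for every action by (2). Then $|F|\le B+4T$. A *forbidden* action gets score $-(B+4T+2)$. The scores at the current state are as follows.

| Position | Scores |
|---|---|
| $(R,R,R)$ | Class 1 scores $0$. Classes 2 and 3 score $F$. |
| $(R+1,R,R)$ | Class 1 scores $F$. Class 2 scores $0$. Class 3 is forbidden. |
| Any other with exactly two equal entries | The class with the odd entry scores $F$. The others are forbidden. |
| Three distinct entries | All score $0$. |

**The hypotheses.** Each score is a sum of $O(S)$ terms. Each term depends on at most seven counts: one count $N(s,a,s',r)$ and the class counts at $s$ and $s'$. Since Vandermonde matrices are invertible, every function on $\{0,\dots,T\}^7$ is a linear combination of the functions $\prod_iy_i^{n_i}$ with $y_i\in\{1,\dots,T+1\}$. The coefficients are computable in polynomial time.

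The scores therefore have exactly the form (1), with $K=O(S^2AT^7)$. By Lemma 1, an optimal policy always picks an action whose score is within 1 of the largest. In particular, it never picks a forbidden action.

**Runs.** By the table, the visits to a state split into consecutive runs. Each starts at some position $(R,R,R)$ and is of one of two kinds. A *long run* plays one class $m$ times and leaves $R$ unchanged. A *lowering run* plays classes 1, 2, 3 in that order and increases $R$ by one.

At the first visit of a lowering run, all actions of classes 2 and 3 have $F\le1$. At the second, all actions of class 1 have $F\le1$. The aspiration $v(s)$ is the same when these two choices are made. Applying (6) to an optimal action shows inductively that, on $\mathcal G$, a lowering run requires $v(s)\ge V^\star(s)+\sigma$. Hence $v\ge V^\star$ throughout, $R$ never wraps around, and there are at most $S/\sigma$ lowering runs.

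**Regret.** Work on $\mathcal G$. In a long run, let $a^\circ$ be the first chosen action that is scored by $F$. When chosen, it has $F\ge-1$, because an action of score $0$ is available. If no aspiration changes during the run, then $F_{s,a^\circ}$ falls by at most 1 per visit. All later actions of the run then have $F\ge-m-2$. For these steps, (7) holds with $B+m+2$ in place of $B+1$.

We set $\epsilon_t=1$ at the remaining steps. They are of four types:

- at most $SA$ first trials of a state-action pair;
- at most $3S/\sigma$ steps in lowering runs;
- at most $T/m+S$ first steps of the other runs;
- at most $S^2m/\sigma$ steps in long runs during which an aspiration changes, since each change affects at most $S$ runs.

Their number is $O(SA+S^2T^{2/3})$. The summation of Section B now gives the stated bound. ∎

### D. Proof of Theorem 3

We use the following theorem of Shamir (1992). Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier. An honest prover makes the verifier accept a member with probability 1. No prover makes it accept a non-member with probability above $\frac12$.

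Apply this to the statement that $y$ encodes, in binary, counts of total less than $T$ with $\pi_w(s,y)=a$. Each count has $\lceil\log_2(T+1)\rceil$ bits. Let the prover finish by announcing the gate values of the verifier's circuit.

For each $(s,a)$ we obtain, in polynomial time, a CNF formula $\varphi_{s,a}(y,z)$. The variables of $z$ are set in a fixed order, each either by the prover or by a fair coin. If the statement about $y$ is true, the prover can always satisfy the formula. If it is false, every prover leaves some clause unsatisfied with probability at least $\frac12$. Pad all the formulas to $D-1$ variables.

**The base model.** For each $(s,a)$, add a chain of layers that sets the variables of $\varphi_{s,a}$ in order, beginning with $y$. A state of the chain records the layer and the last bit set. The agent's action sets the bits of $y$ and the prover's bits, and random transitions set the coins. From the last layer, a *final step* leads to an absorbing state $\bot$.

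From a real pair $(s,a)$, the base model moves to a uniformly random real state with probability $q$. Otherwise it enters the chain of $(s,a)$, and the final step comes $D$ steps later. All rewards are independent fair coins. We fix $q$ below.

**The hypotheses.** A hypothesis is specified by factors $x(e)\in[0,1]$ and a number $|c|\le2$. It follows the base model, except that each transition $e$ is diverted to $\bot$ with probability $1-x(e)$, keeping its reward. The final step has mean reward $\frac12-\frac c4$. Let $\beta=1-1/(2T)$. Factors not mentioned below equal 1.

- For each clause of each $\varphi_{s,a}$, take a hypothesis with $c=1$. It has $x=0$ on the transitions that satisfy a literal of the clause, and on the entries to all other chains.
- For each real transition $e$, take three hypotheses indexed by $i=0,1,2$, with $c=1,-2,1$ respectively. Hypothesis $i$ has $x(e)=\beta^i$. It has $x=\beta^{(2-i)2^k}$ on the transitions that set bit $k$ of $y(e)$ to 1.

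Let $K$ be the number of hypotheses, and set $q=1/(64KT^2)$.

**Values.** Consider a path that reaches a final step, with real counts $N'$ and announcement $y$. For each hypothesis, multiply $c$ by the factors along the whole path. The sum of these products is

$$P=\#\{\text{unsatisfied clauses}\}+\sum_e\big(\beta^{y(e)}-\beta^{N'(e)}\big)^2\in[0,K].$$

Fix a real history of fewer than $T$ steps, with counts $N$ and current state $s$. The posterior is $x_j^N/Z_N$, where $0<Z_N\le K$. The product of the factors along a path that avoids $\bot$ is its likelihood ratio against the base model. So any policy has value

$$\frac12-\frac{1-\hat\gamma}{4Z_N}\,E_{\mathrm{base}}\big[\hat\gamma^{\,\kappa}P\big],$$

where $\kappa\ge D$ is the time until the final step.

Suppose that the agent plays $\pi_w(s,N)$. If it enters the chain at once, it can announce $y=N$ and act as the honest prover, which gives $P=0$. The expectation is then at most $\hat\gamma^DqK=\hat\gamma^D/(64T^2)$.

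Suppose that it plays any other action, and condition on entering the chain at once and on $y$. If $y\ne N$, then $P\ge(\beta^T(1-\beta))^2\ge1/(16T^2)$. If $y=N$, the statement is false, and the conditional mean of $P$ is at least $\frac12$. The expectation is therefore at least $\hat\gamma^D(1-q)/(16T^2)\ge\hat\gamma^D/(32T^2)$.

The prescribed action thus beats every other by at least

$$\frac{(1-\hat\gamma)\hat\gamma^D}{256KT^2}.$$

This is always positive, and it is inverse polynomial for $\hat\gamma=1-1/D$.

**Sampling.** Initial weights with $|w_j-1|\le1/(512KT^2)$ change $P$ by at most $1/(256T^2)$ and leave $Z_N\le2K$. The bound on the gap then shrinks by a factor of at most 4. By Hoeffding's inequality, $\mathrm{poly}(n)\ln(2/\tau)$ draws give such weights with probability at least $1-\tau$. ∎

### E. Proof of Corollary 4

For a history $h$, let $p(h)$ be the prior-averaged probability of its observations and rewards, given its actions. It can be computed exactly in polynomial space by enumerating the inputs of the circuit, using the forward recursion in the case of a POMDP. Let $U(h)=0$ when $|h|=T$. For shorter histories let

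$$U(h)=\max_a\sum_{o,r}\Big[\gamma^{|h|}\,r\,p(h,a,o,r)+U(h,a,o,r)\Big].$$

Choosing the first maximizing action is Bayes-optimal for $T$ steps. The recursion has depth $T$, and all its numbers share a denominator of polynomial length. It therefore runs in polynomial space.

For an MDP, $p(h)$ and $|h|$ depend only on the counts, so the recursion can be run on pairs $(s,N)$. For a POMDP, the counts determine $h$ under the convention of Section 3.3. In both cases we have a polynomial-space rule. Theorem 3 applies, because its conclusion holds for every history, whatever process generated it.

Finally, the rewards after step $T$ contribute at most $\gamma^T$ to a normalized value. This is at most $\varepsilon$ when $T\ge H\ln(1/\varepsilon)$. ∎
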